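# Optimal Ballot Lengths under Candidate Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

When candidates may drop out after the votes are cast, voters must list fallback choices. We ask whether all voters should list the same number of them. Suppose that $n$ rankings of $m$ candidates are drawn independently from an arbitrary unknown distribution, and that each candidate is unavailable with probability $q$. To find the exact plurality winner with high probability, ballots of equal length need about $\log_{1/q}\min\{n,\sqrt{mn}\}$ positions, rising to $\Theta(m)$ in very large elections. We show that ballots of random length need only about $\log_{1/q}\min\{m,n\}$ positions on average. This is optimal, including the leading constant, even among multi-round protocols that know the distribution. The resulting number of bits is also optimal. The bound extends to a scoring rule with a fixed number of positive scores exactly when those scores are distinct; in particular, it fails for 2-approval.

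## 1 Introduction

Voting rules are defined on complete rankings, but complete rankings are expensive to collect. Much work in computational social choice therefore asks how little information a rule really needs [Conitzer and Sandholm, 2005]. The question becomes harder when the slate is uncertain, as when a committee votes before learning which applicants would accept an offer [Lu and Boutilier, 2010]. Even plurality then requires fallback choices from every voter.

Oren, Filmus and Boutilier [2013] studied *top-$k$ voting* in this setting. For plurality with $n$ voters and $m$ candidates, they showed that $O(\log n)$ positions always suffice, that $\Omega(m)$ may be needed when $n$ is exponential, and that $O(\log m)$ suffice under impartial culture. Richer distributions, other rules and multi-round protocols were left as open directions.

In this work we ask a question that their model suggests but that, to our knowledge, has not been studied: *should every voter be asked for the same number of fallback choices?* More precisely, how many voters must be taken beyond position $k$, for each $k$, if nothing is known about the distribution of preferences?

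Equal lengths turn out to be wasteful. Cutting all ballots at one position introduces a bias proportional to $n$, while the margin of a close election grows only as $\sqrt n$. Equal ballots must therefore lengthen as the electorate grows. A small random sample of longer ballots removes the bias, and the average length then stays logarithmic in $m$, however large $n$ is. We prove matching lower bounds, both for the average length and for the number of long ballots. We also determine which scoring rules of bounded support allow this saving.

## 2 The Model

Let $C$ be a set of $m$ candidates, and let $\pi_1,\dots,\pi_n$ be the voters' rankings of $C$. A *short scoring rule* is given by fixed numbers $1=\alpha_1\ge\dots\ge\alpha_t>0$, with $\alpha_r=0$ for $r>t$. The rule is *strict* if $\alpha_1>\dots>\alpha_t$, and *tied* otherwise. Plurality ($t=1$) and truncated Borda are strict, while $t$-approval is tied for $t\ge2$.

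**Unavailable candidates.** Each candidate belongs to the available set $A$ independently with a fixed probability $p\in(0,1)$. We write $q=1-p$. Voter $i$ gives $X_i(c)=\alpha_r$ points to the $r$th available candidate $c$ in $\pi_i$. The *score* vector is $sc=\sum_iX_i$, and a *winner* is an available candidate of maximum score. The *margin* is the difference between the two highest scores. Tie-breaking does not affect our results.

**Protocols.** A center, which may randomize, questions the voters before $A$ is revealed. It then learns $A$ and names a candidate. In a *prefix protocol*, each query asks a voter for her next candidate, and the *length* $K_i$ of her ballot is the number of positions she reveals. Top-$k$ voting is the case $K_i=k$ for all $i$. In a *general protocol*, each query asks one voter an arbitrary yes/no question about her ranking and costs one bit. In both cases, queries may depend on all earlier answers, and costs are measured in expectation.

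**Probabilistic preference models.** The rankings are drawn i.i.d. from an arbitrary distribution $\mathcal D$, independently of $A$. We let $m\to\infty$, with $n=n(m)\to\infty$ at any rate. A protocol *succeeds* on a sequence of distributions if it names a winner with high probability (w.h.p.), that is, with probability $1-o(1)$. It is *distribution-free* if it succeeds on every sequence. Implied constants depend only on $p$ and the rule. Throughout,
$$L(x)=\log_{1/q}x,\qquad \ell=\min\{m,n\}.$$

**Related work.** The closest work is that of Oren *et al.* [2013], described above. Filmus and Oren [2014] analyze top-$k$ voting for general scoring rules, including under worst-case distributions known to the center. They assume that all candidates are available, in which case $t$ positions suffice for the rules considered here. A known slate is also assumed in work on approximate winners from truncated ballots [Bentert and Skowron, 2020; Ayadi *et al.*, 2022], on randomizing among approval ballots [Garg *et al.*, 2019], and on competitive prefix elicitation [Shah and Yu, 2026].

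Our protocol uses inverse-probability weighting [Horvitz and Thompson, 1952], in the random-truncation form known from Monte Carlo simulation [Rhee and Glynn, 2015]. Its analysis requires a bound on the probability of a small margin. Related bounds are known for a fixed number of candidates [Xia, 2021] and for Gaussian vectors [Chernozhukov *et al.*, 2015; Belloni *et al.*, 2024]. We give a direct proof, uniform in $m$, $n$ and $\mathcal D$, using the soft maximum familiar from Gaussian comparison arguments [Chatterjee, 2005]. Our lower bounds use the rectangle property of protocols [Kushilevitz and Nisan, 1997] and, in Section 5, the hidden-signs method of Assouad [1983].

**Our results.** Table 1 gives the optimal average length in the worst case over $\mathcal D$.

| Prefix protocol | Strict rules | Tied rules |
|---|---|---|
| Equal lengths, distribution-free | $L(\min\{n,\sqrt{mn}\})^*$ | $L(n)^*$ |
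| Unequal lengths, one round, distribution-free | $L(\min\{m,n\})$ | $L(n)^*$ |
| Equal lengths, $\mathcal D$ known | $L(\min\{m,n\})$ | $L(n)^*$ |
| Any number of rounds, $\mathcal D$ known | $L(\min\{m,n\})$ | $L(n)^*$ |

Table 1: Optimal average ballot length, up to a factor $1+o(1)$. Starred entries assume $\ln n=o(m)$, and become $\Theta(m)$ when $\ln n=\Omega(m)$.

For strict rules we obtain two further results. First, the optimal cost of a general protocol is $(1+o(1))\,nL(\ell)\log_2m$ bits. Second, fix $\delta>0$ and let
$$L(m)\le k\le\min\{\sqrt m,\ (1-\delta)L(\sqrt{mn})\}.$$
The number of voters that a distribution-free prefix protocol must take beyond position $k$ is $mnq^k$, up to factors polynomial in $k$. A single one-round protocol attains all of these bounds.

## 3 Ballots of Equal and Unequal Length

We begin with upper bounds. Position $j$ of a ranking earns points only if fewer than $t$ of the preceding candidates are available. The probability $\varepsilon_j$ that it earns points therefore satisfies
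$$\varepsilon_j=O(j^{t-1}q^j),\qquad \sum_{j>d(x)}\varepsilon_j=O\Big(\frac1{x\ln^2x}\Big),\quad\text{where } d(x)=\lceil L(x\ln^{t+1}x)\rceil. \tag{1}$$
Note that $d(x)=L(x)+O(\log\log x)$. All lengths below are capped at $m$.

**Theorem 1** (Upper bounds, equal lengths)**.**

*(a) For every short scoring rule, top-$d(n)$ voting is distribution-free.*

*(b) If the rule is strict and $n\ge m\ln^2m$, then top-$d(\sqrt{mn})$ voting is distribution-free.*

*(c) Under the assumptions of (b), length $d(m\ln m)$ suffices when $\mathcal D$ is known.*

*Proof.* Part (a) is the union bound of Oren *et al.*: by (1), w.h.p. no position beyond $d(n)$ earns points on any ballot. For the other parts we show that no distribution can make the election too close.

We use a standard consequence of Bernstein's inequality. If each of at most $m$ variables $Y_c$ is a sum of independent $[0,1]$-valued terms and has mean at most $M$, then
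$$\mathbb E\max_c|Y_c-\mathbb EY_c|=O(\sqrt{M\ln m}+\ln m). \tag{2}$$

**Lemma 2.** *Fix a strict rule and an available set $A$ with $|A|\ge2$. For every $\mathcal D$ and every $u\ge1$,*
$$\Pr[\text{margin}\le u]=O\big(u\sqrt{m\ln m/n}\big).$$

*Proof.* Let $\gamma=\min_{r\le t}(\alpha_r-\alpha_{r+1})>0$. Put $\mu_c=\mathbb EX_1(c)$, $\mu=\max_c\mu_c$ and $M=n\mu$. Since $\mu\ge1/m$, it suffices to prove the bound $O(u\sqrt{\ln m/M})$. This bound is trivial unless $M\ge\ln m$ and $u\le\gamma M/4$, so assume both. Let $\Delta=\max_c|sc(c)-n\mu_c|$. By (2), $\mathbb E\Delta=O(\sqrt{M\ln m})$.

Let $B=\{c\in A:\mu_c\ge(1-\gamma/2)\mu\}$. If $\Delta<\gamma M/8$, every candidate outside $B$ trails the winner by more than $\gamma M/4\ge u$. By Markov's inequality, $\Delta\ge\gamma M/8$ has probability $O(\sqrt{\ln m/M})$. It remains to bound the probability that the two highest scores within $B$ differ by at most $u$. From now on, restrict all vectors to $B$.

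Take distinct $a,b\in B$. By strictness, $|X_1(a)-X_1(b)|\ge\gamma$ whenever $X_1(a)>0$, and this event has probability at least $\mu_a\ge\mu/2$. Also $|\mu_a-\mu_b|\le\gamma\mu/2$. Hence
$$\operatorname{Var}(X_1(a)-X_1(b))\ge\gamma^2\mu/2-\gamma^2\mu^2/4\ge\gamma^2\mu/4. \tag{3}$$

For $x\in\mathbb R^B$, define
$$w_c(x)=\frac{e^{x_c/u}}{\sum_{b\in B}e^{x_b/u}},\qquad Q(x)=\sum_{a\ne b}w_a(x)w_b(x)=1-\sum_cw_c(x)^2.$$
The derivative of $\langle w(x),y\rangle$ in the direction $y$ is
$$\frac1{2u}\sum_{a\ne b}w_a(x)w_b(x)(y_a-y_b)^2.$$
Since $u\ge1$, adding a vector in $[0,1]^B$ to $x$ changes each $w_c$ by a factor between $1/e$ and $e$.

Write $sc=T+X$ with $X=X_n$, and let $X'$ be an independent copy of $X$. We use symmetry among the voters, and then symmetry between $X$ and $X'$:
$$\begin{aligned}\mathbb E\Delta&\ge\mathbb E\langle w(sc),sc-\mathbb E\,sc\rangle=n\,\mathbb E\langle w(T+X),X-X'\rangle\\&=\frac n2\,\mathbb E\langle w(T+X)-w(T+X'),X-X'\rangle.\end{aligned}$$
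Integrate the derivative along the segment from $T+X'$ to $T+X$. On this segment $w_aw_b\ge e^{-2}w_a(T)w_b(T)$. Since $T$ is independent of $(X,X')$, (3) gives
$$\mathbb E\Delta\ge\frac n2\cdot\frac1{2e^2u}\cdot\frac{\gamma^2\mu}2\,\mathbb EQ(T)\ge\frac{\gamma^2M}{8e^4u}\,\mathbb EQ(sc).$$
Thus $\mathbb EQ(sc)=O(u\sqrt{\ln m/M})$. If the two highest scores in $B$ differ by at most $u$, then $\max_cw_c(sc)\le e/(1+e)$, and so $Q(sc)\ge1/4$. Markov's inequality completes the proof. □

Now set $u=\sqrt{n/m}/\ln m\ge1$. By Lemma 2, the margin exceeds $u$ w.h.p. It therefore suffices to estimate every score to within $u/2$ and name the available candidate with the highest estimate.

For (b), count only the points earned in revealed positions. By (1), the expected total of the missed points is $O(\sqrt{n/m}/\ln^2m)=o(u)$.

For (c), replace $X_i$ by its conditional expectation given $A$ and voter $i$'s prefix. Given $A$, the errors of different voters are independent and have mean zero. Each has expected squared Euclidean norm at most $\sum_{j>d(m\ln m)}\varepsilon_j$. The total error therefore has expected squared norm $O(n/(m\ln^3m))=o(u^2)$. In both cases Markov's inequality finishes the proof. □

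We next show that unequal lengths can replace knowledge of $\mathcal D$.

**Theorem 3** (Upper bound, unequal lengths)**.** *Every strict rule has a one-round, distribution-free prefix protocol with average length $L(\ell)+O(\log\log\ell)$. If $n\ge m\ln^2m$, then no ballot is longer than $d(\sqrt{mn})$, and for every $k\ge L(m)$ the expected number of ballots longer than $k$ is $O(mnq^kk^{t+4})$.*

*Proof.* If $n<m\ln^2m$, use Theorem 1(a). Otherwise let $\kappa=\min\{m,d(\sqrt{mn})\}$. Draw lengths $K_i\le\kappa$ independently, with
$$\Pr[K_i\ge j]=\rho_j:=\min\{1,\ m\,j^{t+1}q^j\ln^3m\}\qquad(1\le j\le\kappa).$$
The sequence $j^{t+1}q^j$ is unimodal, and $\rho_1=1$ for large $m$. Hence $\rho_j$ is nonincreasing, as required.

Suppose that voter $i$ lists an available candidate $c$ in position $j$. Once $A$ is known, the center can compute $X_i(c)$. It credits $c$ with $X_i(c)/\rho_j$ points, and names the available candidate with the most credit.

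Given the rankings and $A$, the credit vector is an unbiased estimate of the points earned in the first $\kappa$ positions, and different voters contribute independently. The expected squared norm of its error is at most
$$n\sum_{j:\rho_j<1}\frac{\varepsilon_j}{\rho_j}=O\Big(\frac n{m\ln^3m}\sum_jj^{-2}\Big)=o(u^2),$$
with $u$ as above. As in Theorem 1(b), the points earned beyond position $\kappa$ have expected total $o(u)$. So w.h.p. every credit is within $u/2$ of the true score, and the protocol succeeds.

Let $j_0=\lceil L(m\ln^{t+4}m)\rceil$. Then $\sum_{j>j_0}\rho_j=O(mj_0^{t+1}q^{j_0}\ln^3m)=O(1)$, so $\mathbb EK_i\le j_0+O(1)$. Finally, $n\Pr[K_i>k]=O(mnq^kk^{t+4})$ for $k\ge L(m)$. □

Lemma 2 also bears on impartial culture. Theorem 6 of Oren *et al.* [2013] states that plurality needs $k=\Omega(\log m)$ under that distribution when $n=\exp(\Omega(m))$. This statement is incorrect, so our lower bounds cannot build on it. Their Lemma 8 attributes fluctuations of order $\sqrt{n/m}$ to the missed votes, although only about $nq^k$ votes are missed.

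**Proposition 4.** *For plurality under impartial culture with $n\ge m\ln^5m$, top-$k$ voting succeeds with $k=\lceil5L(\ln m)\rceil$.*

*Proof.* Given $A$, the missed scores of the available candidates are binomial with a common mean $\nu$, and $\mathbb E[|A|\nu]\le nq^k\le n/\ln^5m$. Since $|A|\ge pm/2$ w.h.p., we have $\nu\le n/(m\ln^4m)$ w.h.p. By (2), all missed scores are then w.h.p. within $o(u)$ of $\nu$. A common shift does not change the leader, and the margin exceeds $u$ w.h.p. □

In short, under a strict rule an average length of about $L(m)$ suffices for every distribution and every large electorate.

## 4 Lower Bounds for Known Distributions

We now show that neither interaction nor knowledge of $\mathcal D$ improves the leading term in Theorem 3, and that strictness is necessary. In this section and the next, $k\to\infty$ and $k\le pqm/8$. Put
$$q_k=(q-2k/m)^k.$$
Then $q_k=\Theta(q^k)$ for $k\le\sqrt m$, $q_k=q^{(1+o(1))k}$ for $k=o(m)$, and $q_k\ge(q/2)^k$ always.

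**Theorem 5** (Lower bound, any number of rounds)**.** *Suppose that either (a) $q_k\ge(\ln^2\ell)/\ell$, or (b) the rule is tied and $nq_k\to\infty$. Then there is a distribution on which, in expectation,*

1. *every successful prefix protocol takes $(1-o(1))n$ voters beyond position $k$; and*
2. *every successful general protocol uses at least $(1-o(1))\,nk\log_2(m/k)$ bits.*

*Proof.* Each voter will hide a vote for one of two front-runners behind a random set of $k$ other candidates. We show that the center must identify almost all of these sets and votes exactly.

Partition $C$ into two candidates $a,b$, a set $G$ of size $g=\lceil2t/\alpha_t\rceil$, and a set $F$ of $f=m-g-2$ *fillers*. A *label* is a pair $(S,\sigma)$, where $S$ is a $k$-subset of $F$ and $\sigma=\pm1$. The *deep ballot* for this label lists:

- the members of $S$, in random order;
- then $a$ if $\sigma=1$, or $b$ if $\sigma=-1$;
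- then $F\setminus S$, in random order;
- then the remaining candidates, in a fixed order.

Let $E_s$ be the event that $\{a,b\}\cup G\subseteq A$ and $|A\cap F|=s$. The events $E_s$ with $pf/2\le s\le pf$ have total probability $p^{g+2}/2+o(1)$. A protocol with error probability $o(1)$ therefore has error probability $o(1)$ conditional on one of them. We condition on this event from now on. The set $A\cap F$ is then a uniform $s$-subset of $F$, independent of the elicitation.

The deep ballot for $(S,\sigma)$ adds $\sigma h(S)$ to $sc(a)-sc(b)$, where $h(S)=\alpha_{|S\cap A|+1}$. Let $v=\mathbb E\,h(S)^2$. This value is the same whether we fix $S$ and average over $A$, or fix $A$ and average over a uniform $S$. At least $qf$ fillers are unavailable, so
$$v\ge\Pr[S\cap A=\emptyset]\ge(q-k/f)^k\ge q_k.$$

**Lemma 6.** *Let $\omega_r=(S_r,\sigma_r)$, for $r=1,\dots,N$, be independent uniform labels, where $Nv\to\infty$. Let $\tau$ be a random variable such that the labels are independent given $\tau$, and $(\omega,\tau)$ is independent of $A$. Let $\omega'$ be a fresh sample from the law of $\omega$ given $\tau$. Put*
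$$\Gamma=\sum_r\sigma_rh(S_r),\qquad\eta=\frac1N\sum_r\Pr[\omega_r\ne\omega_r'].$$
*If some function $\psi(\tau,A)\in\{\pm1\}$ satisfies $\psi\Gamma>-\sqrt{Nv}$ w.h.p., then $\eta=o(1)$.*

*Proof.* We first show that any two distinct labels have noticeably different effects.

**Claim 7.** *For fixed labels $(S,\sigma)\ne(S',\sigma')$, we have $\mathbb E_A(\sigma h(S)-\sigma'h(S'))^2=\Omega(v)$.*

If $S=S'$, the expectation is $4v$. Suppose $S\ne S'$, and let $P_j=\Pr[|S\cap A|=j]$. For $j<t-1$,
$$\frac{P_{j+1}}{P_j}=\frac{(k-j)(s-j)}{(j+1)(f-s-k+j+1)}\to\infty.$$
Hence $v\le P_0+\dots+P_{t-1}\le tP_{t-1}$ for large $m$.

Condition on $|S\cap A|=t-1$, so that $h(S)=\alpha_t$. The sets $A\cap S$ and $A\cap(F\setminus S)$ are now independent and uniform among sets of their sizes. Any set of at most $t$ specified members of $F\setminus S$ is available with probability at least $(p/4)^t$. There are two cases.

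- If $|S'\setminus S|\ge t$, then $|S'\cap A|\ge t$ with probability $\Omega(1)$.
- If $1\le|S'\setminus S|<t$, then $A\cap S\subseteq S'$ with probability at least $1-t^2/k$. Independently, a specified member of $S'\setminus S$ is available with probability $\Omega(1)$. Again $|S'\cap A|\ge t$ with probability $\Omega(1)$.

Thus $h(S)=\alpha_t$ and $h(S')=0$ with probability $\Omega(P_{t-1})=\Omega(v)$. This proves the claim.

Now suppose that $\eta$ is bounded away from zero along a subsequence. Let $\xi_r=\sigma_rh(S_r)$, define $\xi_r'$ likewise from $\omega'_r$, and let $V=\operatorname{Var}(\Gamma\mid\tau,A)$. By conditional independence and Claim 7,
$$\mathbb EV=\tfrac12\sum_r\mathbb E(\xi_r-\xi_r')^2\ge2\zeta Nv$$
for some constant $\zeta>0$. Given $A$, the $\xi_r^2$ are independent, lie in $[0,1]$ and have mean $v$. Since $V\le\mathbb E[\sum_r\xi_r^2\mid\tau,A]$, Jensen's inequality gives
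$$\mathbb EV^2\le(Nv)^2+Nv\le2(Nv)^2.$$
By the Paley–Zygmund inequality, $\Pr[V\ge\zeta Nv]\ge\zeta^2/2$.

The conditional mean $\bar\Gamma=\mathbb E[\Gamma\mid\tau,A]$ satisfies $\mathbb E\bar\Gamma^2\le\mathbb E\Gamma^2=Nv$. Hence, with probability at least $\zeta^2/4$, we have both
$$V\ge\zeta Nv\quad\text{and}\quad|\bar\Gamma|\le(2/\zeta)\sqrt{Nv}.$$
Given any such $(\tau,A)$, the variable $\Gamma$ is a sum of independent terms in $[-1,1]$. By the Berry–Esseen theorem, the distribution function of $(\Gamma-\bar\Gamma)/\sqrt V$ is within $O(V^{-1/2})=o(1)$ of the standard normal one. So each of the events $\Gamma\ge\sqrt{Nv}$ and $\Gamma\le-\sqrt{Nv}$ has conditional probability bounded away from zero. This contradicts the assumption on $\psi$. □

We also need to prevent fillers from winning. For a sum $Y$ of independent $[0,1]$-valued terms, the Chernoff bound gives $\Pr[Y\ge x]\le(e\,\mathbb EY/x)^x$.

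**Claim 8.** *Let $\ell'=\min\{m,N\}\to\infty$. If each of at most $m$ variables is a sum of $N$ independent $[0,1]$-valued terms of mean $O(1/m)$, then w.h.p. all of them are below $x=(N/\ell')\ln\ell'$.*

Indeed, since $x\ge\ln\ell'\ge1$, the union bound is
$$m\cdot\Big(\frac{O(\ell')}{m\ln\ell'}\Big)^x\le\ell'\Big(\frac{O(1)}{\ln\ell'}\Big)^{\ln\ell'}=o(1).$$

*The distribution.* Each voter $i$ draws a uniform label $\omega_i$. With probability $1-\beta$, her ranking is the deep ballot for that label. In case (a), $\beta=0$. In case (b), $\beta=(\ln^2\ell)/\ell$, and we fix $j<t$ with $\alpha_j=\alpha_{j+1}$. With probability $\beta$ the voter then ignores her label and casts a *shallow ballot*. This lists $j-1$ uniformly chosen members of $G$, then $a$ and $b$, then $F$ in random order, and then the rest of $G$. It gives $\alpha_j$ points to each of $a$ and $b$.

By symmetry, each available filler expects at most $t/s=O(1/m)$ points per voter. By Claim 8, w.h.p. all fillers score below $(n/\ell)\ln\ell$.

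In case (a), members of $G$ score nothing. The sum $sc(a)+sc(b)=\sum_ih(S_i)$ has mean at least $nv\ge(n/\ell)\ln^2\ell$, and is w.h.p. at least half its mean. In case (b), both $a$ and $b$ score at least $(1-o(1))\alpha_t\beta n$ w.h.p., where $\beta n=(n/\ell)\ln^2\ell$. Each member of $G$ scores at most $(1+o(1))\beta nt/g\le(\frac12+o(1))\alpha_t\beta n$ w.h.p. In both cases, w.h.p. only $a$ or $b$ can win.

*Applying Lemma 6.* Let $\tau$ consist of the center's random choices and all answers. Given those choices, the profiles that produce a particular sequence of answers form a product set. The labels are therefore independent given $\tau$.

Let $\psi=1$ if the protocol names $a$, and $\psi=-1$ otherwise. Then $\psi\cdot(sc(a)-sc(b))\ge0$ w.h.p. Moreover, $sc(a)-sc(b)=\Gamma-\Gamma_0$, where $\Gamma_0$ is the sum of $\sigma_ih(S_i)$ over the voters with shallow ballots. Since $\mathbb E\Gamma_0^2=\beta nv=o(nv)$, we get $\psi\Gamma>-\sqrt{nv}$ w.h.p. Also $nv\ge nq_k\to\infty$. Lemma 6, with $N=n$, gives $\eta=o(1)$.

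*Prefix protocols.* The first $k$ positions of $\pi_i$ are independent of $\sigma_i$. If $K_i\le k$, then $\sigma_i$ is therefore uniform given $\tau$, and $\omega_i'\ne\omega_i$ with conditional probability at least $1/2$. The expected number of such voters is at most $2\eta n=o(n)$.

*General protocols.* Let $R=2\binom fk$ be the number of labels. Since $\omega_i'$ is a guess of $\omega_i$ made from $\tau$, Fano's inequality gives
$$I(\omega;\tau)\ge n\big((1-\eta)\log_2R-1\big)\ge(1-o(1))\,nk\log_2(m/k).$$
The center's random choices are independent of $\omega$, and given these choices the answer sequences form a prefix-free code. Hence $I(\omega;\tau)$ is at most the expected number of bits. □

Taking $k=\lfloor L(\ell)-3L(\ln\ell)\rfloor$ in case (a) shows that an average length of $(1-o(1))L(\ell)$ is necessary, as are $(1-o(1))nL(\ell)\log_2m$ bits. Theorem 3 matches both bounds for strict rules, since one position costs $\lceil\log_2m\rceil$ bits.

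For tied rules with $\ln n=o(m)$, case (b) applies with $k=\lfloor(1-\delta)L(n)\rfloor$ for every fixed $\delta\in(0,1)$. If $\ln n=\Omega(m)$, it applies with $k$ a small constant multiple of $m$. Theorem 1(a) matches these bounds. Thus, in exponentially large elections, 2-approval needs linear average length, whereas the rule $(1,0.99,0,\dots)$ needs only logarithmic average length.

## 5 Lower Bounds for Unknown Distributions

The protocol of Theorem 3 asks a few voters for much longer ballots than the rest. We now show that a distribution-free protocol cannot avoid this, even if it is interactive.

**Theorem 9** (Lower bound, number of long ballots)**.** *Suppose that $k\ge L(m)$ and $q_k\ge k^3/\sqrt{mn}$. For every distribution-free prefix protocol, there is a distribution on which the expected number of ballots longer than $k$ is $\Omega(mnq_k/k^3)$.*

*Proof.* We divide the population into many groups, each slightly biased toward $a$ or $b$. The available set decides which groups matter, so the center must learn almost all of the biases.

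Keep the notation of Section 4. The hypotheses imply $q_k\le1/m$ and $n\ge m$. Put
$$N=\lceil k/q_k\rceil,\qquad\beta=\frac{\ln^2m}m,\qquad\theta=\sqrt{\frac{k\beta N}{nq_k}}.$$
Then $N\ge m$ and $\theta^2\le2\ln^2m/k^4=o(1)$.

Draw $N$ independent uniform labels $\omega_r=(S_r,\sigma_r)$. They define a distribution $\mathcal D_\omega$ as follows.

- With probability $\beta$, a voter lists one of $a,b$ first, chosen by a fair coin, then $F$ in random order, and then the remaining candidates.
- Otherwise, she joins a uniformly random group $r\in\{1,\dots,N\}$, draws a personal sign $z=\pm1$ with mean $\theta\sigma_r$, and casts the deep ballot for $(S_r,z)$.

The protocol's error probability is $o(1)$ on average over $\omega$. As before, condition on an event $E_s$, with $pf/2\le s\le pf$, under which it remains $o(1)$. Note that $Nv\ge k\to\infty$.

*Only $a$ or $b$ can win.* Fix $A$. Let $y_r(c)$ be the expected number of points that filler $c$ receives from a ballot of group $r$. These quantities depend only on $S_r$, so they are independent across $r$. By symmetry, their mean is at most $t/s$. By Claim 8, w.h.p. over $\omega$, every filler expects at most $(\ln m)/m+t/s\le2(\ln m)/m$ points per voter under $\mathcal D_\omega$.

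For such $\omega$, the probability that some filler reaches $\beta n/4$ points is at most $m(8e/\ln m)^{\beta n/4}=o(1)$. Members of $G$ score nothing, while $a$ and $b$ each score at least $(\frac12-o(1))\beta n$ w.h.p.

*The biases decide the winner.* Let $Z=sc(a)-sc(b)$, and let $\Gamma=\sum_r\sigma_rh(S_r)$. Given $\omega$ and $A$, the variable $Z$ is a sum of $n$ independent terms, and its mean is $\lambda\Gamma$, where $\lambda=(1-\beta)n\theta/N$. Bounding variances by second moments gives $\mathbb E(Z-\lambda\Gamma)^2\le n(\beta+v)$. Therefore
$$\frac{\mathbb E(Z-\lambda\Gamma)^2}{\lambda^2Nv}\le\frac4k\Big(\frac{q_k}v+\frac{q_k}\beta\Big)\le\frac8k=o(1).$$
Define $\psi$ from the protocol's output as before. Since $\psi Z\ge0$ w.h.p., we have $\psi\Gamma>-\sqrt{Nv}$ w.h.p.

*The cost of learning the biases.* Let $\tau$ contain the center's random choices and all answers. Let it also contain the sets $S_r$ and all the voters' random choices except their personal signs. The sign $z_i$ of a voter in group $r(i)$ is revealed exactly when $K_i>k$. Relative to the same experiment with $\theta=0$, the likelihood of $\tau$ given $\sigma=(\sigma_1,\dots,\sigma_N)$ is
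$$\prod_{i:\ z_i\text{ revealed}}\big(1+\theta\sigma_{r(i)}z_i\big).$$
This factors over the groups, so the labels are independent given $\tau$. Lemma 6 gives $\eta=o(1)$. By Fano's inequality and the concavity of binary entropy,
$$I(\sigma;\tau)\ge(1-o(1))N\ln2,$$
where information is now measured in nats.

On the other hand, $I(\sigma;\tau)$ is at most the average, over $\sigma$, of the Kullback–Leibler divergence of the law of $\tau$ from its law when $\theta=0$. By the chain rule, each revealed sign contributes the divergence of a $\frac{1\pm\theta}2$-coin from a fair coin, which is at most $\theta^2$. The expected number of ballots longer than $k$ is therefore at least
$$(\ln2-o(1))\frac N{\theta^2}=\Omega\Big(\frac{mnq_k}{k\ln^2m}\Big)=\Omega\Big(\frac{mnq_k}{k^3}\Big).$$
This is an average over $\omega$, so it holds for some $\mathcal D_\omega$. □

Theorems 3 and 9 together give the estimate $mnq^k$ stated in Section 2. They also complete Table 1. Suppose that $\ln n=o(m)$, and let $k=\lfloor(1-\delta)L(\sqrt{mn})\rfloor$. If $k\ge L(m)$, Theorem 9 shows that no method of counting top-$k$ ballots is distribution-free. If $k<L(m)$, then $L(\ell)\ge(1-\delta)L(\min\{n,\sqrt{mn}\})-1$, and Theorem 5 already gives the required bound. Finally, if $\ln n=\Omega(m)$, Theorem 9 applies with $k$ a small constant multiple of $m$.

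## 6 Conclusions

We have determined the optimal average ballot length under candidate uncertainty for every short scoring rule, in the worst case over i.i.d. preferences. For plurality and the other strict rules, drawing lengths at random can reduce the average from linear to logarithmic in $m$. Further rounds, other kinds of questions and knowledge of the distribution give no additional first-order saving. For tied rules, ordinary top-$k$ voting is already optimal among prefix protocols, in the sense of Table 1.

Several questions remain. Our bounds are asymptotic, with $p$ and $t$ fixed, and the best schedule of lengths for elections of moderate size calls for experiments. Rules with unbounded support, such as $\alpha_r=r^{-s}$, are not covered, because the gaps between their scores shrink and (3) weakens. Finally, interaction does not help on the worst distribution, but it may allow a protocol to recognize an easy one, such as impartial culture, and stop early.
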